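# Minimax rates for linear conditional distribution estimators that are monotone with high probability, at the boundary of a functional single index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local linear estimate of a conditional distribution function has negative weights at the boundary of a functional index, and it need not be monotone. We ask how accurate an estimator can be if it stays linear in the responses and is a distribution function with probability at least $1-1/n$. The response is bounded and the index is known. The small ball probability is of order $h^d$. The conditional distribution function has smoothness $\alpha\ge2$ in the index and $b\in[1,2]$ in the response. Conditionally on the design, we find the minimax rate up to logarithmic factors. For $d=1$ it is $n^{-b/(2b+1)}$, whatever the value of $\alpha$. We also find the rate for estimators that use a single system of weights, as the double-kernel estimator does. For $\alpha=b=2$ and $d=1$ it is $n^{-4/11}$, while a multiscale linear estimator reaches the unconstrained rate $n^{-2/5}$.

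**Keywords:** conditional distribution function, local linear estimation, single functional index, linear minimax risk, negative weights.

**2020 Mathematics Subject Classification:** 62G05, 62G20, 62R10.

## 1 Introduction

Conditional quantiles, hazards and prediction intervals are read off an estimate of the conditional distribution function, so this estimate should itself be a distribution function. Local linear fitting for functional data was developed by Barrientos-Marin et al. [1], and by Demongeot et al. [7] for the conditional distribution. Benaissa and Chouaf [2] studied the quadratic error and the limit law of the double-kernel version in the functional single-index model. Their estimator is a weighted sum of smooth distribution functions, one for each observation. Some weights are negative when the target is an endpoint of the range of the index, or when the fit is made on the distance to the target.

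The resulting lack of monotonicity is well known (Yu and Jones [17], Hall et al. [9]), and two kinds of remedy exist. The first makes the weights nonnegative, as in [9] and Hansen [10]. This gives up extrapolation at the boundary. The second applies a nonlinear correction: rearrangement (Chernozhukov et al. [5]), a running maximum (Das and Politis [6]) or a constrained fit (Cattaneo et al. [4]). Das and Politis also observe that their correction eventually vanishes when the conditional density is strictly positive.

The second kernel of the estimator in [2] suggests a third possibility. Smoothing in the response lets the positive terms cover the negative ones, so the estimate can be monotone with high probability while remaining linear. How much accuracy does this cost when the density may vanish?

We answer this question for a bounded response and a known index, with smoothness $\alpha\ge2$ in the index and $b\in[1,2]$ in the response. Theorem 1 gives the minimax exponents, conditionally on a design with power-law small balls. The lower bounds cover all linear estimators, with no assumption of kernel form or translation invariance. The exponents for unconstrained estimators (Stone [15], Gaïffas [8]) and for positive linear methods (the saturation phenomenon of Korovkin [12]) are essentially classical and are included for comparison. To our knowledge, the two exponents between them are new.

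Section 2 presents the model. Section 3 contains the assumptions and results. The proofs are in Section 4.

## 2 The model

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times[0,1]$, where $\mathcal H$ is a separable Hilbert space. Fix $\theta,x\in\mathcal H$ and put
$$t_j=d_\theta(x,X_j)=|\langle X_j-x,\theta\rangle|,\qquad m(u)=\#\{j:t_j\le u\}.$$
Let $\mu_t$ be the law of $Y$ given $d_\theta(x,X)=t$, and let $F(\cdot|t)$ be its distribution function. The target is $F(\cdot|0)$. When $\langle x,\theta\rangle$ is an endpoint of the range of the index, this is the function $F(\theta,\cdot,x)$ of [2], and $t$ is the index measured from that endpoint.

The unconditional variance of a local linear fit is typically infinite (Seifert and Gasser [13]). All probabilities below are therefore conditional on $t_1,\dots,t_n$. For a class $\mathcal F$ of families $F$, the risk is
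$$R(\widehat F)=\sup_{F\in\mathcal F}\ \sup_{y\in\mathbb R}\ \Big\{\mathbb E_F\big(\widehat F(y)-F(y|0)\big)^2\Big\}^{1/2}.$$

An estimator is **linear** if
$$\widehat F(y)=\sum_{j=1}^nG_j(y,Y_j),$$
where the $G_j$ are arbitrary measurable functions that may depend on the design. It is **separable** if moreover $G_j=w_jG$ with $\sum_jw_j=1$. The estimator of [2] is separable, with $G(y,y')=H((y-y')/h_H)$.

Fix $k\ge1$. An estimator is **almost proper** if, under every $F\in\mathcal F$, it is a distribution function with probability at least $1-n^{-k}$. It is **proper** if this probability is one. We compare four classes:

- $\mathcal C_0$: all estimators;
- $\mathcal C_1$: almost proper linear estimators;
- $\mathcal C_2$: almost proper separable estimators;
- $\mathcal C_3$: proper linear estimators.

## 3 Assumptions and main results

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $k$ and on the constants in the assumptions. Let $p$ be the largest integer smaller than $\alpha$. For $\psi$ on $[0,\infty)$, let $\|\psi\|_\alpha$ be the largest of the suprema of $|\psi|,\dots,|\psi^{(p)}|$ and the $(\alpha-p)$-Hölder constant of $\psi^{(p)}$.

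**(H1)** For some $d>0$, we have $c_0nu^d\le m(u)\le C_0nu^d$ whenever $(\log^2n/n)^{1/d}\le u\le1$.

**(H2)** Let $\alpha\ge2$ and $1\le b\le2$. The class $\mathcal F$ consists of all families $F(\cdot|t)$, $t\ge0$, of continuous distribution functions of laws on $[0,1]$ such that, for all $y,v\in\mathbb R$ and $t\ge0$,
$$\|F(y|\cdot)\|_\alpha\le L,\qquad |F(y+v|t)-2F(y|t)+F(y-v|t)|\le L|v|^b .$$
Here $L\ge L_0$, a sufficiently large absolute constant.

**(H3)** The kernel $K$ lies between two positive constants on $[0,1]$ and vanishes elsewhere.

**Comments on assumptions.** If the small ball probability satisfies $\phi_{\theta,x}(u)\asymp u^d$, then (H1) holds almost surely for large $n$, by Chernoff's bound at dyadic radii. The usual case is $d=1$. In all cases (H1) implies
$$m(u)\le C(nu^d+\log^2n),\qquad 0<u\le1. \tag{1}$$
The choice $\alpha=b=2$ corresponds to the two second derivatives in the bias of [2]. The balance condition (H3)(iii) of that paper fails in our one-sided setting, since $ht\ge t^2$ on $[0,h]$.

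### 3.1 Minimax rates

Put $\sigma=(b+1)/(\alpha b)$, so that $\sigma\le1$. Define
$$\frac1{\rho_0}=2+\frac d\alpha,\qquad \frac1{\rho_*}=2+\frac1b+\sigma(d-1)_+-(1-d)_+,\qquad \rho_1=\min(\rho_0,\rho_*),$$
$$\frac1{\rho_2}=2+\sigma(d-1)_++\min(d,1)\max\Big(\sigma,\frac1b\Big),\qquad \frac1{\rho_3}=2+d .$$
Then $1/2>\rho_0\ge\rho_1\ge\rho_2\ge\rho_3$.

**Theorem 1** *Under (H1) and (H2), for $i=0,1,2,3$,*
$$c\,n^{-\rho_i}(\log n)^{-1}\le\inf_{\widehat F\in\mathcal C_i}R(\widehat F)\le C\,n^{-\rho_i}(\log n)^4 .$$

Some values of the exponents are as follows.

| $(\alpha,b,d)$ | all | almost proper linear | almost proper separable | proper linear |
|---|---|---|---|---|
| $(2,2,1)$ | $2/5$ | $2/5$ | $4/11$ | $1/3$ |
| $(2,2,2)$ | $1/3$ | $4/13$ | $2/7$ | $1/4$ |
| $(2,b,1)$ | $2/5$ | $b/(2b+1)$ | $2b/(5b+1)$ | $1/3$ |
| $(\alpha\ge3,b,1)$ | $\alpha/(2\alpha+1)$ | $b/(2b+1)$ | $b/(2b+1)$ | $1/3$ |

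Since $\rho_2<\rho_0$ always holds, no choice of kernels and bandwidths makes the double-kernel estimator both almost proper and rate optimal over $\mathcal F$.

### 3.2 Estimators that attain the rates

Write $\bar\psi(u)$ for the mean of $\psi$ over $[0,u]$, with $\bar\psi(0)=\psi(0)$. Write $\bar\mu_u$ for the corresponding mean of the laws $\mu_t$.

Fit a polynomial of degree $p$ to data $(t_j,z_j)$ by least squares with weights $K(t_j/h)$. For $0\le u\le h$, the mean of the fitted polynomial over $[0,u]$ has the form $\sum_jw_j(h,u)z_j$. For $\alpha=2$, the $w_j(h,0)$ are the normalized weights of [2] with $\beta_\theta=d_\theta$.

**The double-kernel estimator.** Let
$$\varepsilon=(\log n/n)^{\rho_2},\qquad \delta=\varepsilon^{1/b},\qquad h_H=\delta\log n .$$
Take $h=\varepsilon^\sigma$ if $d\ge1$, and $h=\min(\varepsilon^\sigma,\delta)$ if $d<1$. Put $\lambda=\varepsilon/h\le1$. Let $H$ be the distribution function with density proportional to $(1+v^2)^{-(b+1)/2}$, and set
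$$\widehat F(y)=\sum_j\big\{(1-\lambda)w_j(h,0)+\lambda w_j(h,h)\big\}\,H\Big(\frac{y-Y_j}{h_H}\Big). \tag{2}$$

**Theorem 2** *Under (H1)–(H3), the estimator (2) belongs to $\mathcal C_2$ and has risk at most $C\varepsilon\log^3n$. If $\alpha=b=2$, the same holds with $\lambda=0$, that is, for the estimator of [2] with $\beta_\theta=d_\theta$ and $H(v)=\frac12+\frac v{2\sqrt{1+v^2}}$.*

**The multiscale estimator.** A cell of level $\ell$ is a dyadic interval of length $\delta_\ell=2^{-\ell}$, open on the left and closed on the right. For a signed measure $\nu$, let $P_\ell\nu$ be its histogram on $(0,1]$, equal to $\nu(I)/\delta_\ell$ on each cell $I$ of level $\ell$. Let $\widehat\mu_{h,u}$ put the mass $w_j(h,u)$ at $Y_j$.

Now let $\varepsilon=(\log n/n)^{\rho_1}$, and let $J$ be the largest integer with $\delta_J^b\ge2\varepsilon$. For $\ell<J$ put
$$h_\ell=\begin{cases}(\varepsilon\delta_\ell)^{1/\alpha},&d\ge1,\\ \min\{(\varepsilon\delta_\ell)^{1/\alpha},\delta_\ell^b\},&d<1,\end{cases}\qquad u_\ell=h_\ell,\qquad\lambda_\ell=\frac{\varepsilon}{\delta_\ell^b+h_\ell}.$$
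Then $\sum_{\ell<J}\lambda_\ell\le1/2$. Put $\lambda_J=1-\sum_{\ell<J}\lambda_\ell$, $u_J=0$ and $\gamma=\varepsilon\log^2n$. On $(0,1]$ define
$$\tilde f=1+\sum_{i=0}^{J-1}(P_{i+1}-P_i)\Big(\sum_{\ell=i+1}^J\lambda_\ell\,\widehat\mu_{h_i,u_\ell}\Big),\qquad \hat f=(1-\gamma)\tilde f+\gamma, \tag{3}$$
and set $\hat f=0$ elsewhere. Finer details in the response are thus estimated from narrower windows in the index, an idea familiar from sparse grids (Smolyak [14]).

**Theorem 3** *Under (H1)–(H3), the estimator $\widehat F(y)=\int_{-\infty}^y\hat f$ belongs to $\mathcal C_1$ and has risk at most $C\varepsilon\log^2n$.*

Both theorems use the following standard facts.

**Lemma 1** *Assume (H1) and (H3). Let $0\le u\le h\le1$ and $nh^d\ge\log^3n$. Then:*

*(a) $\sum_jw_j(h,u)=1$ and $|w_j(h,u)|\le C\,\mathbf 1\{t_j\le h\}/m(h)$;*

*(b) $|\sum_jw_j(h,u)\psi(t_j)-\bar\psi(u)|\le C\|\psi\|_\alpha h^\alpha$;*

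*(c) if $\psi\ge0$, then $\sup_{[0,h]}\psi\le C(\bar\psi(h)+\|\psi\|_\alpha h^\alpha)$.*

### 3.3 Lower bounds

**Theorem 4** *Under (H1) and (H2), every $\widehat F\in\mathcal C_2$ has $R(\widehat F)\ge c(n\log^2n)^{-\rho_2}$. If $\rho_*\le\rho_0$, every $\widehat F\in\mathcal C_1$ has $R(\widehat F)\ge c(n\log^2n)^{-\rho_*}$.*

The proof attaches a weight to each observation of an arbitrary linear estimator. Let $\widehat F\in\mathcal C_1$ satisfy $R(\widehat F)\le r$, where $r\ge n^{-1/2}$ and $r\to0$. For a large constant $A$, choose
$$s=Ar,\qquad \delta=2^{-J}\ \text{ with }\ s\le\delta^b<4s,\qquad h=(s\delta)^{1/\alpha}.$$
Then $n^{-1/2}\le s\le\min(\delta,h)$.

Fix a smooth probability density that is positive on $(0,1)$ and zero elsewhere. Let $\omega_I$ be its affine copy on an interval $I$; we identify densities with laws. Let $2I$ and $3I$ be the concentric dilates of $I$. Put
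$$B=(\tfrac18,\tfrac14],\qquad U=3B=(0,\tfrac38],\qquad \pi=\omega_{(1/2,1]},\qquad\pi'=\omega_{2B}.$$
Write $\widehat\mu(I)$ and $G_j(I,y')$ for the increments of $\widehat F$ and $G_j(\cdot,y')$ over $I$. For a cell $Q\subset B$ of level $J$, define
$$Z_j(I,y')=G_j(I,y')-\int G_j(I,\cdot)\,d\pi,\qquad a_j(Q)=\int Z_j(3Q,\cdot)\,d\omega_Q .$$
Thus $a_j(Q)$ is the mean mass that the estimate gains near $Q$ when $Y_j$ is moved into $Q$. Let $W_j$ be the average of $|a_j(Q)|$ over the $1/(8\delta)$ such cells.

The first lemma is an elementary inequality of the type studied by Johnson and Schechtman [11]. In the other three, $C$ does not depend on $A$.

**Lemma 2** *Let $S=\sum_j\xi_j(Y_j)$ be integrable, with independent $Y_j$. Let $\upsilon$ be a probability measure and $\eta>0$. Suppose that, for each $j$ in a set $M$, the law of $Y_j$ is at least $\pi/2$ and at least $\eta\upsilon$. Then*
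$$\sum_{j\in M}\int\Big|\xi_j-\int\xi_j\,d\pi\Big|\,d\upsilon\le C\,\frac{\sqrt{1+\eta|M|}}{\eta}\ \mathbb E|S| .$$

**Lemma 3** *We have $|\sum_ja_j(Q)-1|\le4/A$ for every $Q$, and $\sum_{t_j\le h}W_j\ge1-C/A$.*

**Lemma 4** *For $s\le u\le h$,*
$$\sum_{u<t_j\le2u}W_j\le Cr/u+Cr\sqrt{\delta\,m(2u)/u}.$$

**Lemma 5** *We have*
$$\sum_{t_j\le s}W_j\le C/A+Cr\log n\,\sqrt{\delta\,m(s)/s}.$$
*If $\widehat F$ is separable, then also $\sum_{t_j\le v}W_j\le Cr\sqrt{m(v)}$ for every $v$.*

**Comments.** Here is an informal reason for the rate when $d=1$. Suppose that on some interval the conditional density is proportional to $t$, so that the target has no mass there. Extrapolating to $t=0$ cancels the signal but not the noise. On a cell of length $\delta$ this noise has size $\sqrt{\delta/n}$, whatever the bandwidth. A monotone estimate with error $r$ can give a typical cell a mass of order $r\delta$ at most. Hence $nr^2\delta\gtrsim1$. Accuracy requires $\delta^b\lesssim r$, and so $r\gtrsim n^{-b/(2b+1)}$.

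**Remark 1** The loss comes from combining linearity with monotonicity. Either property alone is compatible with the rate $n^{-\rho_0}$, as the proof of Theorem 1 shows.

**Remark 2** The logarithmic factors are not optimized, and the estimators use the values of $\alpha$, $b$ and $d$. We make no claim for $b>2$, for unbounded responses, or for failure probabilities larger than $1/n$.

## 4 Appendix

**Proof of Lemma 1.** By (H1), for a small constant $a$, each of the $p+1$ intervals $(a^{2i+1}h,a^{2i}h]$, $0\le i\le p$, contains at least $c\,m(h)$ design points. These intervals are $ch$-separated. By Lagrange interpolation, a polynomial $q$ of degree at most $p$ satisfies $|q|\ge c\sup_{[0,h]}|q|$ throughout at least one of them. The weighted Gram matrix of $1,t/h,\dots,(t/h)^p$ therefore has smallest eigenvalue at least $c\,m(h)$. This gives the bound in (a).

The fit reproduces polynomials of degree at most $p$. Hence the weights sum to one, and Taylor's formula gives (b). For (c), apply $\sup_{[0,h]}|q|\le Ch^{-1}\int_0^h|q|$ to the Taylor polynomial of $\psi$. ∎

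We also need two consequences of (H2). On a cell $I$ with halves $I^-$ and $I^+$,
$$(P_{i+1}-P_i)\nu=\pm\frac{\nu(I^+)-\nu(I^-)}{\delta_i},\qquad\text{and}\qquad|\mu_t(I^+)-\mu_t(I^-)|\le L\delta_i^b,$$
where $i$ is the level of $I$. Summing over levels gives, for $y\in[0,1]$,
$$\Big|\int_0^yP_\ell\mu_t-F(y|t)\Big|\le C\delta_\ell^b,\qquad P_\ell\mu_t\le C(\ell+1). \tag{4}$$
When $b=2$ the same sum gives $P_\ell\mu_t\le C$, so $\mu_t$ has a density bounded by $C$.

**Proof of Theorem 2.** Let $w_j$ be the weights in (2) and let $N=m(h)$. The definitions give $h^d\min(1,\delta/h)=\varepsilon^{1/\rho_2-2}$. So Lemma 1 applies, and
$$N\ge c\,\frac{\log n}{\varepsilon^2}\max\Big(1,\frac h\delta\Big),\qquad h^\alpha\le\varepsilon\delta. \tag{5}$$

*Risk.* The variance is at most $C/N\le C\varepsilon^2$. Since $H'$ is even, the bias is at most
$$Ch^\alpha+C\lambda h+\int\min(L|h_Hv|^b,2)\,H'(v)\,dv\le C\varepsilon+Ch_H^b\log(1/h_H)\le C\varepsilon\log^3n .$$

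*Monotonicity.* Put $\varphi(v)=H'(v/h_H)/h_H$ and $\hat f(y)=\sum_jw_j\varphi(y-Y_j)$. The weights sum to one, so it suffices to prove $\hat f\ge0$.

For $y'\in[0,1]$ and large $|y|$, we have $\varphi(y-y')/\varphi(y)=1+O(1/|y|)$. Also $\sum_j|w_j|\le C$. Hence $\hat f(y)>0$ for all $|y|>y_0$, where $y_0$ is a constant.

Fix $|y|\le y_0$ and let
$$\psi(t)=\int\varphi(y-y')\,\mu_t(dy')=\int\varphi'(y-y')F(y'|t)\,dy'.$$
Then $\psi\ge ch_H^b\ge c\varepsilon\log n$ and $\|\psi\|_\alpha\le C/\delta$. By Lemma 1(b) and (5),
$$\mathbb E\hat f(y)\ge\psi^\circ-C\varepsilon,\qquad \psi^\circ=(1-\lambda)\psi(0)+\lambda\bar\psi(h).$$
The summands of $\hat f(y)$ are bounded by $C/(N\delta)$. Their total variance is at most $C\sup_{[0,h]}\psi/(N\delta)$. By Bernstein's inequality, with probability at least $1-n^{-k-3}$,
$$|\hat f(y)-\mathbb E\hat f(y)|\le C\sqrt{\frac{\log n}{N\delta}\sup_{[0,h]}\psi}+C\frac{\log n}{N\delta}. \tag{6}$$
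By Lemma 1(c) and (5), the right side is at most
$$\tfrac12\lambda\bar\psi(h)+C\varepsilon+C\frac{\log n}{\lambda N\delta}\le\tfrac12\psi^\circ+C\varepsilon .$$
Thus $\hat f(y)\ge c\varepsilon\log n-C\varepsilon$. Apply this on a grid of mesh $n^{-2}$ in $[-y_0,y_0]$. Since $|\hat f'|\le C\delta^{-2}\le Cn$, we get $\hat f>0$ everywhere with probability at least $1-n^{-k}$.

*The case $\alpha=b=2$, $\lambda=0$.* Here $\delta=\varepsilon^{1/2}$, $h=\varepsilon^{3/4}$ and $\psi^\circ=\psi(0)$. We have $0\le\psi\le C$, and $\psi'$ is $C/\delta$-Lipschitz. Landau's inequality gives $|\psi'|\le C\delta^{-1/2}$, so $\sup_{[0,h]}\psi\le\psi(0)+C\varepsilon^{1/2}$. Also $\log n/(N\delta)\le C\varepsilon^{3/2}$. The right side of (6) is again at most $\psi^\circ/2+C\varepsilon$, and the rest is unchanged. ∎

**Proof of Theorem 3.** Let $N_\ell=m(h_\ell)$. We first show that
$$N_\ell\ge c\,\frac{(\delta_\ell^b+h_\ell)\log n}{\varepsilon^2\delta_\ell},\qquad\ell<J. \tag{7}$$
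Regard $g=(\delta_\ell^b+h_\ell)/(\delta_\ell h_\ell^d)$ as a function of $\delta_\ell\in[\varepsilon^{1/b},1]$. It is comparable to the maximum of two powers of $\delta_\ell$, so its size is governed by the endpoints. At $1$ it is at most $2\varepsilon^{2-1/\rho_0}$, and at $\varepsilon^{1/b}$ it is at most $2\varepsilon^{2-1/\rho_*}$. Hence
$$g\le C\varepsilon^{2-1/\rho_1}=Cn\varepsilon^2/\log n .$$
This is (7) with $nh_\ell^d$ in place of $N_\ell$. In particular $nh_\ell^d\ge c/\varepsilon$, so (H1) gives (7) and Lemma 1 applies.

We compare $\tilde f$ with the probability density
$$f^\circ=\sum_{\ell=0}^J\lambda_\ell P_\ell\bar\mu_{u_\ell}=1+\sum_{i<J}(P_{i+1}-P_i)\Big(\sum_{\ell>i}\lambda_\ell\bar\mu_{u_\ell}\Big).$$
For a cell $I$ of level $i<J$, let
$$e_I=\sum_{\ell>i}\lambda_\ell\int(\mathbf 1_{I^+}-\mathbf 1_{I^-})\,d(\widehat\mu_{h_i,u_\ell}-\bar\mu_{u_\ell}).$$
If $I_i$ is the cell of level $i$ containing $y$, then
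$$|\tilde f(y)-f^\circ(y)|\le\sum_{i<J}\frac{|e_{I_i}|}{\delta_i},\qquad\Big|\int_0^y(\tilde f-f^\circ)\Big|\le\sum_{i<J}|e_{I_i}|. \tag{8}$$
Since $u_\ell\le h_i$ for $\ell>i$, Lemma 1 gives $|\mathbb Ee_I|\le Ch_i^\alpha\le C\varepsilon\delta_i$. It also shows that $e_I-\mathbb Ee_I$ is a sum of independent terms bounded by $C/N_i$, with
$$\operatorname{Var}e_I\le\frac C{N_i}\sup_{t\le h_i}\mu_t(I)\le\frac C{N_i}\big(\bar\mu_{h_i}(I)+\varepsilon\delta_i\big).$$

*Monotonicity.* There are at most $n$ cells. By Bernstein's inequality and (7), with probability at least $1-n^{-k}$ they all satisfy
$$|e_I|\le\lambda_i\bar\mu_{h_i}(I)+C\varepsilon\delta_i+C\frac{\log n}{\lambda_iN_i}\le\lambda_i\bar\mu_{h_i}(I)+C\varepsilon\delta_i .$$
On this event, (8) gives
$$\tilde f\ge f^\circ-\sum_{i<J}\lambda_iP_i\bar\mu_{h_i}-CJ\varepsilon\ge-CJ\varepsilon .$$
Since $J\le C\log n$, we get $\hat f\ge\gamma-CJ\varepsilon>0$ on $(0,1]$. Also $\int\hat f=1$. The estimator is linear, so it belongs to $\mathcal C_1$.

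*Risk.* By (4) and (7),
$$\operatorname{Var}e_I\le C\delta_i\log n/N_i\le C\varepsilon^2\delta_i^{2-b}\le C\varepsilon^2 .$$
The second sum in (8) therefore has $L^2$ norm at most $CJ\varepsilon$. By (4),
$$\Big|\int_0^yf^\circ-F(y|0)\Big|\le C\sum_{\ell\le J}\lambda_\ell(\delta_\ell^b+u_\ell)\le CJ\varepsilon .$$
The uniform component in (3) adds at most $\gamma$. ∎

**Proof of Lemma 2.** Let $(Y_j')$ be an independent copy of $(Y_j)$, and let $\Delta_j=\xi_j(Y_j)-\xi_j(Y_j')$. The $\Delta_j$ are independent and symmetric, so Khintchine's inequality gives
$$\mathbb E\Big(\sum_j\Delta_j^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum_j\Delta_j\Big|\le C\,\mathbb E|S| .$$
For $j\in M$, the law of $(Y_j,Y_j')$ is at least $\frac\eta2\upsilon\otimes\pi$. We may therefore attach to this pair a Bernoulli variable $\zeta_j$ of mean $\eta/2$, independently over $j$, so that the pair has law $\upsilon\otimes\pi$ given $\zeta_j=1$. By Cauchy–Schwarz,
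$$\Big(\sum_j\Delta_j^2\Big)^{1/2}\ge\sum_{j\in M}\zeta_j|\Delta_j|\Big(1+\sum_{i\in M\setminus\{j\}}\zeta_i\Big)^{-1/2}.$$
By independence and Jensen's inequality, the $j$-th term has expectation at least
$$\frac\eta2(1+\eta|M|)^{-1/2}\int\Big|\xi_j-\int\xi_j\,d\pi\Big|\,d\upsilon .\qquad∎$$

**Preliminaries for Lemmas 3–5.** All our test families have the form
$$\mu_t=\pi+\sum_{i=1}^2\psi_i(t)(\omega_{I_i}-\pi),\qquad I_i\subset U,\quad|\psi_i|\le16|I_i|^b,\quad\|\psi_i\|_\alpha\le1 .$$
The distribution function of $\omega_I$ has second differences at most $C\min(1,v^2/|I|^2)\le C|v|^b/|I|^b$. So such a family belongs to $\mathcal F$ as soon as each $\mu_t$ is nonnegative. This fixes $L_0$.

Let $\mathbb E_\pi$ refer to the constant family $\mu_t=\pi$. Let $\mathbb E_*$ refer to
$$\mu_t^*=\pi+\tau(t)(\pi'-\pi),\qquad\tau(t)=(1-e^{-t})/2 .$$
Note that $\tau(t)\ge t/4$ on $[0,1]$.

Under any member of $\mathcal F$ and for any interval $I$, the risk bound gives $\|\widehat\mu(I)-\mu_0(I)\|_{L^2}\le2r$. The negative part $\widehat\mu(I)^-$ is at most $|\widehat\mu(I)-\mu_0(I)|$, and it vanishes with probability at least $1-1/n$. By Cauchy–Schwarz,
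$$\mathbb E\,\widehat\mu(I)^-\le2rn^{-1/2},\qquad\mathbb E|\widehat\mu(I)|\le\mathbb E\widehat\mu(I)+4rn^{-1/2}. \tag{9}$$
If $\mu_0=\pi$, then $\mathbb E\widehat\mu(U)\le2r$. Summing (9) over cells, and using $\delta\ge n^{-1/2}$, gives in this case
$$\sum_{I\subset U\text{ of level }\ell}\mathbb E|\widehat\mu(I)|\le6r,\qquad3\le\ell\le J. \tag{10}$$
In particular, with "ave" denoting the average over the cells $Q\subset B$ of level $J$,
$$\operatorname{ave}\ \mathbb E_*|\widehat\mu(3Q)|\le Cr\delta. \tag{11}$$

**Proof of Lemma 3.** Pass from $\pi$ to the constant family $\pi+\delta^b(\omega_Q-\pi)$. The mean of $\widehat\mu(3Q)$ changes by $\delta^b\sum_ja_j(Q)$, and its target changes by $\delta^b$. These two changes differ by at most $4r\le4\delta^b/A$. This proves the first claim.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $\psi(t)=c_1h^\alpha\chi(t/h)$, where $c_1$ is small and independent of $A$. Then $\|\psi\|_\alpha\le1$ and $\psi\le s\delta\le\delta^b$.

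For $t\ge h/2$ we have $\psi(t)\omega_Q\le Cc_1s\le Cc_1h$, while $\tau(t)\pi'\ge ch$ on $B$. Hence $\psi(t)\omega_Q\le\tau(t)\pi'$ for all $t$, and the family $\mu_t^*-\psi(t)(\omega_Q-\pi)$ belongs to $\mathcal F$. Denote its expectation by $\mathbb E_Q$. By linearity and (9),
$$\sum_j\psi(t_j)a_j(Q)=\mathbb E_*\widehat\mu(3Q)-\mathbb E_Q\widehat\mu(3Q)\le\mathbb E_*|\widehat\mu(3Q)|+2r\delta .$$
Averaging and using (11),
$$\operatorname{ave}\sum_j\chi(t_j/h)\,a_j(Q)\le Cr\delta/h^\alpha=C/A .$$
Subtract this from the first claim. Since $0\le1-\chi(t/h)\le\mathbf 1\{t\le h\}$, the second claim follows. ∎

**Proof of Lemma 4.** For $u<t_j\le2u$ we have $\mu_{t_j}^*\ge\pi/2$ and $\mu_{t_j}^*\ge cu\delta\,\omega_Q$. Lemma 2, applied to $S=\widehat\mu(3Q)$, gives
$$\sum_{u<t_j\le2u}|a_j(Q)|\le C\,\frac{\sqrt{1+u\delta\,m(2u)}}{u\delta}\ \mathbb E_*|\widehat\mu(3Q)| .$$
Now average over $Q$ and use (11). ∎

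**Proof of Lemma 5.** Let $M=\{j:t_j\le s\}$. Consider a cell $I\subset B$ of level $\ell\ge4$, with parent $\hat I$. The set $3\hat I\setminus3I$ is the union of three cells of level $\ell$, which we call the partners of $I$. They lie in $U$ and are disjoint from $2I$. Each cell is a partner of at most three cells.

For $y'\in Q$, the set $U\setminus3Q$ is the disjoint union of the partners of the cells of levels $4,\dots,J$ that contain $y'$. Since $Z_j$ is additive in the interval and $\omega_Q\le C/\delta$,
$$W_j\le C\int_B|Z_j(U,y')|\,dy'+C\sum_{\ell=4}^J\sum_{(I,I')}\int_I|Z_j(I',y')|\,dy'. \tag{12}$$
The inner sum runs over the cells $I\subset B$ of level $\ell$ and their partners $I'$.

For the first term, apply Lemma 2 to $S=\widehat\mu(U)-1/2$ under the constant family $(\pi+\pi')/2$, with $\upsilon$ uniform on $B$. This gives
$$\sum_{j\in M}\int_B|Z_j(U,y')|\,dy'\le Cr\sqrt{1+m(s)}. \tag{13}$$

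Next fix a pair $(I,I')$ of level $\ell$. For $0\le q\le\delta_\ell^b$, let $\mathbb E_q$ refer to the constant family $\pi+q(\omega_{2I}-\pi)$. This law gives no mass to $I'$. So the affine function $q\mapsto\mathbb E_q\widehat\mu(I')$ is bounded in modulus by $2r$ on $[0,\delta_\ell^b]$, and its slope is at most $4r\delta_\ell^{-b}$. Take $q=\delta_\ell^{b+1}$. By (9),
$$\mathbb E_q|\widehat\mu(I')|\le\mathbb E_\pi|\widehat\mu(I')|+8r\delta_\ell .$$
Apply Lemma 2 to $S=\widehat\mu(I')$, with $\upsilon$ uniform on $I$ and $\eta=cq$. We obtain
$$\sum_{j\in M}\int_I|Z_j(I',y')|\,dy'\le C\delta_\ell\,\frac{\sqrt{1+q\,m(s)}}{q}\,\big(\mathbb E_\pi|\widehat\mu(I')|+r\delta_\ell\big).$$
By (10), the last factor sums to at most $Cr$ over the pairs of level $\ell$. That level therefore contributes at most
$$Cr\delta_\ell^{-b}+Cr\sqrt{m(s)\,\delta_\ell^{1-b}} .$$
Now $\sum_{\ell\le J}r\delta_\ell^{-b}\le2/A$, and $1\le\delta_\ell^{1-b}\le\delta^{1-b}\le\delta/s$. With (12) and (13), this proves the first claim.

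Suppose now that $G_j=w_jG$. The means of $G(U,Y)$ under $\pi$ and $\pi'$ differ by at least $1-4r\ge1/2$. Its variance under $(\pi+\pi')/2$ is thus at least $1/16$. Since $\operatorname{Var}\widehat\mu(U)\le4r^2$, we get $\sum_jw_j^2\le64r^2$. Moreover $a_j(Q)=w_j\sum_ia_i(Q)$, so $W_j\le2|w_j|$ by Lemma 3. Cauchy–Schwarz gives the second claim. ∎

**Proof of Theorem 4.** Let $\rho=\rho_*$ in the linear case and $\rho=\rho_2$ in the separable case. In both cases $\rho<1/2$. Suppose that $R(\widehat F)\le r=c_2(n\log^2n)^{-\rho}$. Put
$$\Theta=r^2\max_{s\le u\le2h}m(u)\frac\delta u\quad\text{(linear case)},\qquad\Theta=r^2\max_{s\le u\le2h}m(u)\min\Big(1,\frac\delta u\Big)\quad\text{(separable case)}.$$
Let $v=s$ in the linear case and $v=\min(\delta,h)$ in the separable case. Apply Lemma 5 to the range $t_j\le v$. Apply Lemma 4 for the values $u=2^iv<h$, $i\ge0$, of which there are at most $C\log n$. Together with Lemma 3, this gives
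$$1\le C/A+C\sqrt\Theta\,\log n .$$
Fix $A$ so large that $C/A\le1/2$. Then $\Theta\log^2n\ge c$.

With $A$ fixed, we have $s\asymp r$, $\delta\asymp r^{1/b}$ and $h\asymp r^\sigma$. Insert (1) in the definition of $\Theta$. For $d\ge1$, the term containing $nu^d$ is largest at $u\asymp h$. For $d<1$, it is largest at $u\asymp v$. In each case the definitions of $\rho_*$ and $\rho_2$ give
$$\Theta\le C_A\,nr^{1/\rho}+Cr\log^2n .$$
Therefore $\Theta\log^2n\le C_Ac_2^{1/\rho}+o(1)$. This is a contradiction when $c_2$ is small. ∎

**Proof of Theorem 1.** *The class $\mathcal C_0$.* Let $h=n^{-1/(2\alpha+d)}$. By Lemma 1, the linear estimator $\widehat F(y)=\sum_jw_j(h,0)\mathbf 1\{Y_j\le y\}$ has risk at most $Ch^\alpha=Cn^{-\rho_0}$. By symmetrization and Doob's inequality, its uniform error satisfies the same bound in $L^2$. The proper estimator $\min\{1,\sup_{y'\le y}\widehat F(y')\}$ has no larger uniform error, which justifies Remark 1.

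For the lower bound, take the two families
$$\tfrac12(\pi+\pi')\pm c_1h^\alpha\big(1-\chi(t/h)\big)(\pi'-\pi).$$
Their targets differ by $2c_1h^\alpha$ at $y=3/8$. The Kullback divergence between the two laws of the sample is at most $Cm(h)h^{2\alpha}\le C$. The two-point bound [16, Theorem 2.2] gives a risk of at least $cn^{-\rho_0}$.

*The classes $\mathcal C_1$ and $\mathcal C_2$.* Combine Theorems 2, 3 and 4 with the lower bound for $\mathcal C_0$.

*The class $\mathcal C_3$.* The empirical distribution function of the $Y_j$ with $t_j\le n^{-\rho_3}$ is proper and has risk at most $Cn^{-\rho_3}$.

Conversely, let $\widehat F\in\mathcal C_3$ have risk at most $r=c_2n^{-\rho_3}$. Under $(\pi+\pi')/2$ we have $\sum_jG_j(U,Y_j)\ge0$ almost surely. By independence, the essential infima of the terms have a nonnegative sum. After moving constants between the terms, we may assume that each term is nonnegative.

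Let $g_j$ and $g_j'$ be the means of $G_j(U,\cdot)$ under $\pi$ and $\pi'$. The risk bounds under $\pi$, $\pi'$, $\mu^*$ and $(\pi+\pi')/2$ give, in this order,
$$\sum_jg_j\le2r,\qquad\sum_jg_j'\ge1-2r,\qquad\sum_j\tau(t_j)g_j'\le2r,\qquad\sum_j(g_j'-g_j)^2\le16r^2 .$$
Splitting $\sum_jg_j'$ at $t_j=32r$, we find
$$1-2r\le\tfrac14+2r+4r\sqrt{m(32r)} .$$
By (1), this is impossible when $c_2$ is small. ∎
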